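\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VC}{VCdim}

\begin{document}

\title[Sharp capacity of deep scalar networks]{Sharp VC dimension and storage capacity of deep scalar piecewise-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study classifiers obtained by composing $n$ continuous maps of the real line, each with at most $p$ affine pieces. These are the ReLU residual networks with a one-dimensional state and $p-1$ neurons per block. For fixed $p\ge2$ and unrestricted real weights, we prove that the VC dimension is $(1+o(1))(p-1)\log_2(p)\,n^2$. The same quantity is the sharp threshold for fitting random labels at uniform random inputs. Below it, the labels can be fitted with every layer arbitrarily close to the sawtooth map. The lower bounds come from random perturbations of Telgarsky's construction. For small i.i.d.\ perturbations with a bounded density, we prove a large-deviation bound at speed $n^2$ for the correlation of a typical network with any given function. This also yields an all-or-nothing transition, located by the Lyapunov exponent, for learning such a network from noiseless labels at uniform inputs.
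\end{abstract}

\maketitle

\section{Introduction}

A deep piecewise-linear network can have exponentially many linear regions \cite{MPCB}, and iterated tent maps turn this fact into depth separations \cite{Tel}. At standard initializations the regions along a line are far fewer \cite{HR}. \"Ozkan and Hirsch \cite{OH} recently asked how much of the expressivity of the tent construction survives when each layer is randomly perturbed. They showed that small noise nearly preserves the growth rate of the region count, and they bounded its large deviations at speed $n$.

A region count describes a single function. It does not say how many data sets an architecture can fit, or how many examples are needed to learn one of its members. The purpose of this paper is to answer these questions, with the exact leading constant, for networks with a scalar state and a fixed number of pieces per layer. For both the VC dimension and the storage capacity, the answer is
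\[
\tfrac12\times(\text{number of essential parameters})\times\log_2(\text{maximal number of regions}).
\]
Thus a chain of $n$ two-piece maps shatters $(1+o(1))n^2$ points and no more. For a randomly perturbed tent network, the same formula gives the sample size at which prediction jumps from chance level to almost perfect. There the maximal number of regions is replaced by the inverse length of the region containing a typical input.

Exact capacities go back to the work of Cover \cite{Cov} and Gardner \cite{Gar} on the perceptron. For ReLU networks with $W$ weights, depth $D$ and $U$ units, the VC dimension is $O(W^2)$ \cite{GJ}, and also $O(WD\log W)$ and $O(WU)$ \cite{BHLM}. Suitable architectures attain these orders in wide ranges of the parameters \cite{KS,BMM,BHLM}, with gaps in the constants. Networks of width $12$ memorize $k$ polynomially separated points with $O(\sqrt{k\log k})$ weights \cite{VYS}; see \cite{YY} for width--depth trade-offs. That early weights matter more than late ones was observed in \cite{Rag,BHLM}. To our knowledge, the literature does not determine the leading constant for any deep architecture of fixed width.

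The known constructions store labels in the digits of selected weights and read them with additional neurons. A scalar network has no spare register, and a sharp constant requires the use of almost every relevant digit of almost every weight. We therefore choose the weights at random. The main step is a rigidity statement: the last layers of a typical network correlate with an affine reparametrization of themselves only if that reparametrization is exponentially close to a composition of their own folds. As a consequence, even a polynomially small correlation with a given function confines almost every layer to an exponentially small set. We pass from this overlap bound to sharp thresholds by the second-moment method, as in work on all-or-nothing transitions \cite{RXZ,NZ}.

All results concern a scalar state, fixed $p$ and $n\to\infty$. They are information-theoretic and give no efficient training algorithm.

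Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:upper} proves the counting upper bound. Section~\ref{sec:mixing} collects dynamical estimates, Section~\ref{sec:rigid} proves rigidity, and Section~\ref{sec:ld} derives the large-deviation bound. Section~\ref{sec:thresholds} proves the learning and storage thresholds, and Section~\ref{sec:vc} determines the VC dimension.

\section{Model and main results}\label{sec:model}

We first define the architecture and its random version. We then state the results for unrestricted weights, followed by those for random weights.

\subsection{Model}

Fix $p\ge2$. Let $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise. Let $\mathcal H_n$ be the class of functions $\sgn(G_n\circ\dots\circ G_1)$, where each $G_j:\R\to\R$ is continuous with at most $p$ affine pieces. As shown in Section~\ref{sec:upper}, these are exactly the classifiers computed by $n$ residual blocks
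\[
x\mapsto x+\sum_{i=1}^{p-1}v_i\operatorname{ReLU}(u_ix+b_i)
\]
followed by an affine readout. Put
\[
\kappa_p:=(p-1)\log_2p .
\]

For $0<\varepsilon\le1/(16p^2)$, let $U_\varepsilon$ be the set of $(c_i,h_i)_{1\le i<p}\in[0,1]^{2(p-1)}$ with $|c_i-i/p|\le\varepsilon$ and $|h_i-(i\bmod2)|\le\varepsilon$. Set $(c_0,h_0)=(0,0)$ and $(c_p,h_p)=(1,p\bmod2)$. An element of $U_\varepsilon$ defines a self-map of $[0,1]$ by linear interpolation of the points $(c_i,h_i)$. We call $c_0,\dots,c_p$ its \emph{nodes}.

Throughout, $\mu$ is a probability measure on $U_\varepsilon$ with a \emph{bounded density}. Let $\omega=(\omega_j)$ be i.i.d.\ with law $\mu$, let $T_j$ be the map defined by $\omega_j$, and write
\[
F_{j,l}:=T_l\circ\dots\circ T_{j+1},\qquad F_n:=F_{0,n}.
\]
For $p=2$ this is the random tent model of \cite{OH} with small, absolutely continuous noise, written in terms of peak location and height. The associated classifier on $[0,1]$ is
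\[
f_\omega:=\sgn(F_n-\vartheta),
\]
where $\vartheta$ is the smallest median of $F_n$ under Lebesgue measure. It is the restriction of a member of $\mathcal H_n$, and $\int_0^1f_\omega=0$. The Lyapunov exponent
\[
\chi:=\lim_{n\to\infty}\frac1n\,\E\int_0^1\log|F_n'(x)|\,dx
\]
exists by Lemma~\ref{lem:lyap}. We put $\alpha_\mu:=(p-1)\chi/\log2$. The absolute slopes are $p+O(\varepsilon)$, so
\begin{equation}\label{eq:limit}
\alpha_\mu\to\kappa_p\quad\text{as }\varepsilon\to0,\text{ uniformly in }\mu .
\end{equation}

\subsection{VC dimension and storage capacity}

The upper bound holds for arbitrary inputs and arbitrary real weights.

\begin{theorem}[Counting bound]\label{thm:count}
There is $C=C(p)$ such that, for $n\ge2$ and $k\le n^3$, the class $\mathcal H_n$ realizes at most $2^{\kappa_pn^2+Cn^{3/2}\log n}$ labelings of any $k$ points of $\R$.
\end{theorem}

Our main result is that this bound is attained. Recall that $\VC(\mathcal H_n)$ is the largest size of a set on which $\mathcal H_n$ realizes every labeling.

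\begin{theorem}[VC dimension]\label{thm:vc}
For every fixed $p\ge2$,
\[
\lim_{n\to\infty}n^{-2}\VC(\mathcal H_n)=(p-1)\log_2p .
\]
\end{theorem}

The shattered set in the proof is specially encoded, and $O(\sqrt n\log n)$ of the layers have large weights. Neither feature is needed for random data.

\begin{theorem}[Storage capacity]\label{thm:cap}
Fix $\alpha>0$ and let $k=\lfloor\alpha n^2\rfloor$. Let $X_1,\dots,X_k$ be uniform on $[0,1]$ and $Y_1,\dots,Y_k$ uniform on $\{\pm1\}$, all independent. The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $\alpha<\kappa_p$ and $\varepsilon$ is fixed, there is $\omega\in U_\varepsilon^n$ with $f_\omega(X_i)=Y_i$ for all $i$.
\item[(ii)] If $\alpha>\kappa_p$, no member of $\mathcal H_n$ fits the data.
\end{enumerate}
\end{theorem}

For the perceptron, the storage capacity is asymptotically twice the VC dimension \cite{Cov}. Here the two agree to leading order.

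\subsection{Large deviations and learning in the random model}

The lower bounds rest on the following estimate. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$.

\begin{theorem}[Large deviations at speed $n^2$]\label{thm:ld}
There are sets $\Omega_n\subset U_\varepsilon^n$ with $\Pp(\Omega_n)\to1$ and the following property. For each $\gamma>0$ there is $C$ such that, for every deterministic measurable $\varphi:[0,1]\to[-1,1]$,
\[
\Pp\bigl(\omega\in\Omega_n,\ |\langle\varphi,f_\omega\rangle|\ge n^{-\gamma}\bigr)\le\Delta_n:=\exp\bigl(-(p-1)\chi n^2+Cn^{1.9}\bigr).
\]
\end{theorem}

Now let the labels be $Y_i=f_\omega(X_i)$, $i\le k$, with i.i.d.\ uniform inputs independent of $\omega$. Let $d_{n,k}$ be the total-variation distance between the law of this sample and that of a sample with independent fair labels. Let $e_{n,k}$ be the smallest error probability with which $f_\omega$ can be predicted from the sample at a new uniform input.

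\begin{theorem}[All-or-nothing transition]\label{thm:aon}
Fix $\alpha>0$ and let $k=\lfloor\alpha n^2\rfloor$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_\mu$, then $d_{n,k}\to0$ and $e_{n,k}\to1/2$.
\item[(ii)] If $\alpha>\alpha_\mu$, then $d_{n,k}\to1$ and $e_{n,k}\to0$.
\end{enumerate}
\end{theorem}

A slightly perturbed tent network has only $2n$ random parameters. Nevertheless, almost $n^2$ of its labels cannot be distinguished from coin tosses by any test.

\section{Proof of Theorem \ref{thm:count} -- Counting in blocks}\label{sec:upper}

We use a consequence of Warren's theorem \cite{War}, \cite[Theorem~8.3]{AB}: $m$ polynomials of degree at most $D$ in $d$ real variables have at most $2(2emD)^d$ sign vectors. This kind of bound is applied to the whole network in \cite{GJ} and to one layer at a time in \cite{BHLM}. The sharp constant comes from an intermediate block length.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
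A nonconstant continuous map with at most $p$ pieces equals $A\circ S$, where $A$ is invertible and affine and $S$ is the identity on one piece. Thus
\[
S(x)=x+\sum_{i<i_0}v_i(c_i-x)_++\sum_{i\ge i_0}v_i(x-c_i)_+
\]
with $c_1<\dots<c_{p-1}$ and $1\le i_0\le p$. Absorb each $A$ into the next layer. Then every member of $\mathcal H_n$ has the form $\sgn(a\,S_n\circ\dots\circ S_1+b)$, with $a=0$ covering the constants. This also proves the description by residual blocks.

Fix the indices $i_0$, at the cost of a factor $p^n$. Each layer now has $2(p-1)$ real parameters. Given the pieces visited by an input, its state after $j$ layers is a polynomial of degree at most $j+1$ in the first $2(p-1)j$ parameters.

Divide the layers into blocks of length $\ell=\lceil\sqrt n\rceil$, the last possibly shorter. Consider the block ending at layer $j$, and fix the pieces visited by all $k$ inputs before it. For each input, each possible initial sequence of pieces in the block, and each breakpoint of the following layer, form the polynomial ``state minus breakpoint''. There are at most $kp^{\ell+1}$ such polynomials, and their signs determine all pieces visited in the block. Hence the block contributes a factor of at most $(Cknp^\ell)^{2(p-1)j}$. The readout similarly contributes at most $(Ckn)^{2(p-1)n+2}$.

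The sum of $j$ over all blocks is $n^2/(2\ell)+O(n)$. The logarithm of the number of labelings is therefore at most
\[
2(p-1)\Bigl(\frac{n^2}{2\ell}+O(n)\Bigr)\bigl(\ell\log p+O(\log n)\bigr)=(p-1)n^2\log p+O(n^{3/2}\log n).\qedhere
\]
\end{proof}

\section{Mixing and expansion for the random layers}\label{sec:mixing}

From now on $n$ is large. Positive constants $c,C$ may change between occurrences and depend only on $p,\mu,\gamma,\alpha$. ``With high probability'' means with probability tending to one. We use the scales
\[
N:=\lceil n^{0.9}\rceil,\qquad L:=\lceil n^{1/2}\rceil,\qquad K:=\lceil n^{1/4}\rceil,\qquad \delta:=\exp(-n^{0.8}).
\]
All absolute slopes lie in $[0.9p,1.1p]$. In particular, they lie between $\lambda:=9/5$ and $2p$.

A \emph{branch} of $F_{j,l}$ on an interval $J$ is a maximal subinterval on which $F_{j,l}$ is affine. It is \emph{long} if its image contains
\[
Q:=[1/(2p),\,1-1/(8p)].
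\]
Every piece of every layer meets $Q$ in an interval of length at least $1/(4p)$. Long branches are thus certain to split, like the branches with small endpoint defects in \cite{OH}.

Functions on $[0,1]$ are extended by zero, and $\Var$ denotes total variation on $\R$. We write $|\cdot|$ for the Lebesgue measure of a set and $P_{j,l}$ for the push-forward of densities by $F_{j,l}$. The next lemma is a version of the Lasota--Yorke argument \cite{LY}.

\begin{lemma}\label{lem:mix}
The following hold for every choice of layers in $U_\varepsilon$ and every interval $J\subset[0,1]$, with $m=l-j$.
\begin{enumerate}
\item[(a)] The sum $Z_m$ of $1/|F_{j,l}'|$ over the branches on $J$ is at most $C(e^{-cm}+|J|)$.
\item[(b)] For each $s>0$ there is $m(s)$ such that $J$ contains a long branch whenever $|J|\ge s$ and $m\ge m(s)$.
\item[(c)] If $\int\varphi=0$, then $\|P_{j,l}\varphi\|_1\le Ce^{-cm}\Var\varphi$.
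\end{enumerate}
\end{lemma}

Part (a) shows that $P_{j,l}1\le C$. It also shows that the branches with image shorter than $s$ have total length at most $Cs(e^{-cm}+|J|)$.

\begin{proof}
Every layer maps the part of $Q$ in its second piece over $Q$. So a long branch has a long descendant in every generation.

Suppose that two consecutive layers cut an interval into more than two branches. One possibility is that a whole interior piece of one of the layers is covered; its image contains $Q$. Otherwise both layers cut. Then an intermediate image has an endpoint within $\varepsilon$ of $0$ or $1$ and contains an interior node of the second layer. It therefore contains $[\varepsilon,c_1]$ or $[c_{p-1},1-\varepsilon]$, whose image contains $[2p\varepsilon,1-2p\varepsilon]\supset Q$. In both cases there is a long branch, and so the interval has length at least $c$.

If there are at most two branches, one of their images is longer than the interval by a factor of at least $\lambda^2/2>3/2$. This proves (b). We have also shown that two layers cut an interval of length $s$ into at most $2+Cs$ branches. Hence $Z_{m+2}\le\frac23Z_m+C|J|$, which gives (a).

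We have $\Var(P_{j,l}1_J)\le2Z_m$. Decomposing $\varphi$ into indicators of the components of its level sets gives
\begin{equation}\label{eq:LY}
\Var(P_{j,l}\varphi)\le Ce^{-cm}\Var\varphi+C\|\varphi\|_1 .
\end{equation}
Let $\mathcal D$ be the set of probability densities with variation at most a large constant $M$. Each $\varphi\in\mathcal D$ is at least $1/2$ on some interval of length $1/\lceil2M\rceil$. For a fixed large $m$, (b) and \eqref{eq:LY} give $P_{j,l}\varphi\ge c1_Q$ and $\Var(P_{j,l}\varphi)\le M/2$. Thus
\[
P_{j,l}\varphi=a1_Q/|Q|+(1-a)\tilde\varphi
\]
with $\tilde\varphi\in\mathcal D$ and a fixed $a>0$. By iteration, the difference of two members of $\mathcal D$ decays exponentially in $L^1$. If $\int\varphi=0$ and $\Var\varphi\le1$, then $1+\varphi$ and $1$ belong to $\mathcal D$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:lyap}
The limit $\chi$ exists. With high probability, for all $0\le j\le l\le n$,
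\begin{equation}\label{eq:lyap}
\bigl|\log|F_{j,l}'(x)|-(l-j)\chi\bigr|\le N
\end{equation}
outside a set of $x$ of measure at most $\exp(-n^{0.4}/2)$.
\end{lemma}

\begin{proof}
Let $\bar P=\E P_{0,1}$, so that $\E P_{0,m}=\bar P^m$. By Lemma~\ref{lem:mix}(c), $\bar P^m\varphi$ converges exponentially fast in $L^1$ to one density $\rho$, uniformly over $\varphi\in\mathcal D$. With $\chi=\int\rho\,\E\log|T_1'|$, it follows that $\E\int\varphi\log|F_m'|=m\chi+O(1)$ for $\varphi\in\mathcal D$.

Let $s=\pm n^{-1/2}$ and $\mathcal P\varphi=\E P_{0,K}(|F_K'|^s\varphi)$. The weight $|F_K'|^s$ lies in $[1/2,2]$ and is constant on branches. So $\mathcal P$ satisfies \eqref{eq:LY} with $m=K$ and doubled constants. For large $M$, the map $\varphi\mapsto\mathcal P\varphi/\int\mathcal P\varphi$ therefore preserves $\mathcal D$. For $\varphi\in\mathcal D$, Taylor expansion gives
\[
\int\mathcal P\varphi\le\exp(sK\chi+C|s|+Cs^2K^2).
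\]
Iterating, we obtain $\E\int|F_m'|^s\le\exp(sm\chi+Cn^{1/4})$ for $m\le n$. Hence the expected measure of the set where \eqref{eq:lyap} fails is at most $2\exp(-n^{0.4}+Cn^{1/4})$. Apply Markov's inequality and sum over $j$ and $l$.
\end{proof}

We identify an affine map $B(x)=\sigma x+\beta$ with $(\sigma,\beta)$, put $\|B\|=|\sigma|+|\beta|$, and write composition as a product. Let $T_{j,i}$ be the affine map that agrees with $T_j$ on its $i$th piece. For $i\ne q$, we call $T_{j,i}T_{j,q}^{-1}$ a \emph{transition}.

\begin{lemma}\label{lem:trans}
The transitions along the edges of any oriented spanning tree on $\{1,\dots,p\}$ have a bounded joint density with bounded support. The same holds for a single transition, for its slope, and for two transitions belonging to different unordered pairs.
\end{lemma}

\begin{proof}
The transitions along the tree determine all others by composition. These determine $h_i$ as the fixed point of $T_{j,i+1}T_{j,i}^{-1}$, whose slope lies in $[-2,-1/2]$. They also determine the ratios of the slopes $\sigma_i$ of $T_j$. The identity $\sum_i|h_i-h_{i-1}|/|\sigma_i|=1$ then gives the slopes and the nodes. Each step is Lipschitz, so $\omega_j$ is a Lipschitz function of these $2(p-1)$ real coordinates. The first claim follows because $\mu$ has a bounded density. The others follow by taking marginals.
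\end{proof}

\section{Self-correlations and the rigidity proposition}\label{sec:rigid}

It is convenient to use a threshold that depends only on the last layers. Let $\tilde\vartheta$ be the smallest median of $F_{n-N,n}$. For $j\le n-N$, put $g_j=\sgn(F_{j,n}-\tilde\vartheta)$ on $[0,1]$. Then $g_j$ depends only on the layers after $j$, and $g_{j-1}=g_j\circ T_j$ on $[0,1]$.

For an interval $I\subset[0,1]$, the function $P_{j,n-N}1_I$ has variation at most $C$, and $\int g_{n-N}=0$. Lemma~\ref{lem:mix}(c), applied to the last $N$ layers, gives a constant $c_*>0$ such that
\begin{equation}\label{eq:mean}
\sup_I\Bigl|\int_Ig_j\Bigr|\le e^{-c_*N},\qquad\|f_\omega-g_0\|_1=\Bigl|\int g_0\Bigr|\le e^{-c_*N}.
\end{equation}
The equality holds because $f_\omega-g_0$ does not change sign.

For an invertible affine map $B$, define the self-correlation
\[
\Gamma_j(B):=\sup_I\Bigl|\int_Ig_j(x)g_j(Bx)\,dx\Bigr|.
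\]
For a word $w\in\{1,\dots,p\}^\ell$ read from time $j$, let $T_w=T_{j+\ell,w_\ell}\cdots T_{j+1,w_1}$. Then $\|T_w^{\pm1}\|\le e^{C\ell}$. The maps $T_{w'}^{-1}T_w$ exchange points that are folded together, so they can have large self-correlation. Put
\[
r_j:=\exp\bigl(-(n-j)\chi+(3\chi+4)N\bigr).
\]
We call time $j$ \emph{rigid} if every $B$ with $\|B^{\pm1}\|\le e^L$ and $\Gamma_j(B)>\exp(-n^{1/3})$ lies within $r_j$ of $T_{w'}^{-1}T_w$ for some words $w,w'$ of equal length at most $L$. This property depends only on the layers after $j$.

\begin{proposition}[Rigidity]\label{prop:rigid}
With high probability, every time $j\le n-4N$ is rigid, and
\begin{equation}\label{eq:shift}
\Gamma_0(x\mapsto x+s)\le e^{-cL}\qquad\text{whenever }\delta^{1/2}\le|s|\le1 .
\end{equation}
\end{proposition}

We let $\Omega_n$ be this event. The proof starts from a weak bound on the measure of the set of correlated maps, and amplifies it by following the descendants of a map through the layers.

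\subsection{Fourier decay}

Let $\Phi_j=\sup_{I,\xi}|\int_Ig_j(x)e^{\mathrm i\xi x}dx|$.

\begin{lemma}\label{lem:fourier}
With high probability, $\Phi_j\le e^{-cN}$ for all $j\le n-2N$.
\end{lemma}

\begin{proof}
Put $s=e^{-c_*N/20}$. For $j\le n-N$, let $\Xi_j$ be the set of $\xi$ for which $|\int_Ig_je^{\mathrm i\xi x}dx|>s$ for some $I$. By \eqref{eq:mean} and integration by parts, the integral is at most $(1+|\xi|)s^{20}$ in modulus. So $|\xi|\ge s^{-18}$ on $\Xi_j$.

Rounding the endpoints of $I$ to a grid of mesh $s/8$ and moving $\xi$ by at most $s/4$ changes the integral by at most $s/2$. There are $O(s^{-2})$ rounded intervals. By Plancherel's theorem, the $s/4$-neighborhood of $\Xi_j$ has measure $O(s^{-4})$. Hence $\Xi_j$ is covered by $O(s^{-5})$ unit intervals. The quotients of two elements of $\Xi_j$ that lie in $[-2,2]$ therefore form a set of measure $O(s^{-10}s^{18})$.

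The set $\Xi_j$ is independent of $T_j$. By Lemma~\ref{lem:trans}, with probability $1-O(ns^8)$ there is no $j\le n-N$ for which the slopes of two different pieces of $T_j$ have such a quotient. On this event, split $\int_Ig_{j-1}e^{\mathrm i\xi x}dx$ according to the pieces of $T_j$ and change variables. A piece of slope $\sigma_i$ gives $|\sigma_i|^{-1}$ times a Fourier integral of $g_j$ at frequency $\xi/\sigma_i$. At most one of these frequencies belongs to $\Xi_j$. Thus $\Phi_{j-1}\le(\Phi_j+ps)/\lambda$, and $N$ iterations give $\Phi_j\le\lambda^{-N}+Cs$.
\end{proof}

Fix $\sigma\ne0$ and $I$. As a function of $\beta$, the integral $\int_Ig_j(x)g_j(\sigma x+\beta)dx$ is the convolution of $g_j$ with a measure whose Fourier transform is bounded by $\Phi_j$. Its $L^2$ norm is therefore at most $\Phi_j$. Suppose that $\Phi_j\le e^{-cN}$. Rounding $I$ to a grid of mesh $\delta/8$ and using Chebyshev's inequality, we obtain, for every $\sigma\neq0$,
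\begin{equation}\label{eq:slice}
\bigl|\{\beta:\Gamma_j(x\mapsto\sigma x+\beta)>\delta/2\}\bigr|\le C\delta^{-4}\Phi_j^2\le\zeta:=e^{-cN}.
\end{equation}

\subsection{The tree of descendants}

The \emph{children} of a map $B$ at time $j-1$ are the $p^2$ maps $T_{j,i'}BT_{j,i}^{-1}$ at time $j$, indexed by $(i,i')$. Splitting the integral according to the pieces containing $x$ and $Bx$ gives
\begin{equation}\label{eq:rec}
\Gamma_{j-1}(B)\le\lambda^{-1}\sum_{B'\text{ child of }B}\Gamma_j(B').
\end{equation}
If a map $B$ is the child with index $(i,i')$, then its \emph{sibling} with index $(q,q')\neq(i,i')$ is $D'BD$, where $D=T_{j,i}T_{j,q}^{-1}$ and $D'=T_{j,q'}T_{j,i'}^{-1}$.

\begin{lemma}\label{lem:sib}
Fix layers after $j$ for which \eqref{eq:slice} holds, an index $(i,i')$, and a map $B$ with $\|B^{\pm1}\|\le\exp(n^{0.6})$ and $\|B-\id\|\ge\delta/2$. The probability over $\omega_j$ that some sibling of $B$ has $\Gamma_j>\delta/2$ is at most $\delta$.
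\end{lemma}

\begin{proof}
Write $B(x)=\sigma x+\beta$ and fix $(q,q')$. In each case we vary one coordinate that moves the intercept of $D'BD$ and leaves its slope unchanged. We then apply \eqref{eq:slice} and Lemma~\ref{lem:trans}.

If $i'\ne q'$ and $\{i',q'\}\ne\{i,q\}$, vary the intercept of $D'$ with $D$ fixed. The probability is at most $C\zeta$.

If $i'=q'$, vary the intercept of $D$. The probability is at most $C\zeta/|\sigma|$.

If $(i',q')=(q,i)$, write $D'(x)=D(x)=ax+b$. The intercept of $D'BD$ is $a\beta+(1+a\sigma)b$. We have $|1+a\sigma|\ge\sqrt\zeta$ outside a set of $a$ of measure $2\sqrt\zeta/|\sigma|$. Varying $b$ gives the bound $C\sqrt\zeta(1+1/|\sigma|)$.

If $(i',q')=(i,q)$, write $D'(x)=D^{-1}(x)=ax+b$. Then $D'BD(x)=\sigma x+a\beta+(1-\sigma)b$. One of $|\beta|$ and $|1-\sigma|$ is at least $\delta/4$. Varying $a$ or $b$ gives the bound $C\zeta/\delta$.

Each of these bounds is smaller than $\delta/p^2$.
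\end{proof}

\begin{lemma}\label{lem:tree}
With high probability, for all $j\le n-2N-L$ and all $B$ with $\|B^{\pm1}\|\le e^L$,
\[
\Gamma_j(B)\le e^{CK}\max\bigl\{\lambda^{-L},\ \max_{B'}\Gamma_t(B')\bigr\}.
\]
The inner maximum runs over the descendants $B'$ of $B$ at times $t\in(j,j+L]$ with $\|B'-\id\|\le\delta$. It is zero if there are none.
\end{lemma}

\begin{proof}
Call a map at time $t$ \emph{active} if it has $\Gamma_t>\delta$ and is at distance greater than $\delta$ from $\id$. We claim that, with high probability, for no $j$ and $B$ as above does a line of descent $B_{j+1},\dots,B_{j+L}$ contain $K$ active maps that have an active sibling.

Suppose that such a line exists. Record $j$, the indices along the line, the $K$ times, and the rounding $\hat B_{j+L}$ of $B_{j+L}$ to a grid of mesh $p^{-2n}$. Since $\|B_t^{\pm1}\|\le e^{CL}$, there are at most $e^{Cn}$ records.

From a record, define $\hat B_t$ by reversing the recorded steps from $\hat B_{j+L}$. Then $\hat B_t$ depends only on the layers after $t$. It and its siblings differ from $B_t$ and its siblings by at most $e^{CL}p^{-2n}$. The function $g_t$ has at most $p^n+2$ jumps, so this changes $\Gamma_t$ by at most $e^{CL}p^{-n}<\delta/2$. Hence, on the event of Lemma~\ref{lem:fourier}, the hypotheses of Lemma~\ref{lem:sib} hold for $\hat B_t$ at each recorded time, and so does its unlikely event. Revealing the layers from last to first bounds the probability of this by $\delta^K$ for a fixed record. The claim follows because $e^{Cn}\delta^K\le\exp(Cn-n^{1.05})\to0$.

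Now apply \eqref{eq:rec} to $B$, and then repeatedly to every active map that appears, stopping at time $j+L$. By the claim, a walk that moves to a uniformly chosen active child reaches each of these active maps with probability at least $p^{-2K}$. So each generation contains at most $p^{2K}$ of them, and the final sum has at most $Lp^{2K+2}\le e^{CK}$ terms. Each term is at most $\delta\le\lambda^{-L}$, or carries the factor $\lambda^{-L}$, or comes from a map within $\delta$ of $\id$.
\end{proof}

\subsection{Maps close to the identity}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $w\ne w'$ be words of equal length at most $L$. Condition on all layers except one at which they differ. By Lemma~\ref{lem:trans}, the slope of $T_{w'}T_w^{-1}$ is within $\delta^{1/4}$ of $1$ with probability $O(\delta^{1/4})$. With high probability this occurs for no starting time and no pair of words. We work on this event and on those of Lemmas~\ref{lem:lyap} and~\ref{lem:tree}.

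\emph{Step 1.} Let $j\le n-3N$. If the slope of $B$ is within $\delta^{1/3}$ of $1$ and $\delta^{1/2}\le\|B-\id\|\le1$, then
\begin{equation}\label{eq:annulus}
\Gamma_j(B)\le e^{-cL}.
\end{equation}
Indeed, consider a descendant $T_{w'}BT_w^{-1}$ within $L$ generations. If $w\ne w'$, its slope differs from $1$ by more than $\delta$. If $w=w'$, its distance from $\id$ is at least $e^{-CL}\delta^{1/2}>\delta$. So Lemma~\ref{lem:tree} gives \eqref{eq:annulus}, and in particular \eqref{eq:shift}.

\emph{Step 2.} Let $j\le n-3N$. We claim that
\begin{equation}\label{eq:near}
e^{-(n-j)\chi+(3\chi+3)N}\le\|B-\id\|\le\delta\quad\Longrightarrow\quad\Gamma_j(B)\le\exp(-cn^{0.4}).
\end{equation}
For $x\in[0,1]$, let $w$ be the word of pieces visited by $x$ between times $j$ and $t$. Put $x_t=F_{j,t}(x)$ and $B_t=T_wBT_w^{-1}$. Let $\tau(x)$ be the first $t$ with $\|B_t-\id\|\ge\delta^{1/2}$. This distance grows by a bounded factor at each step, so Step~1 applies to $B_\tau$ whenever $\tau\le n-3N$. Moreover,
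\[
\|B_t-\id\|\ge|B_tx_t-x_t|=|F_{j,t}'(x)|\,|Bx-x|.
\]
Outside a set of measure $Ce^{-N}$ we have $|Bx-x|\ge e^{-N}\|B-\id\|$. Together with \eqref{eq:lyap}, this gives $\tau\le n-3N$ outside a set of measure $\exp(-cn^{0.4})$.

Outside a further set of measure $Cn\delta^{1/2}$, every $x_t$ is farther than $\delta^{1/2}$ from the nodes of $T_{t+1}$. For the remaining $x$, the points $x$ and $Bx$ visit the same pieces up to time $\tau$, and
\[
g_j(x)g_j(Bx)=g_\tau(x_\tau)g_\tau(B_\tau x_\tau).
\]
The set $\{\tau=t\}$ is a union of branches of $F_{j,t}$, and $B_t$ is constant on each of them. Change variables on these branches. By \eqref{eq:annulus} and Lemma~\ref{lem:mix}(a), the integral of the right-hand side over $I\cap\{\tau=t\}$ is at most $Ce^{-cL}$ in modulus. Summing over $t\le n-3N$ and adding the exceptional sets proves \eqref{eq:near}.

\emph{Step 3.} Let $j\le n-4N$, $\|B^{\pm1}\|\le e^L$ and $\Gamma_j(B)>\exp(-n^{1/3})$. Lemma~\ref{lem:tree} gives a descendant $B'=T_{w'}BT_w^{-1}$ at a time $t\le j+L$ with $\|B'-\id\|\le\delta$ and $\Gamma_t(B')\ge\exp(-n^{1/3}-CK)$. By \eqref{eq:near}, we must have $\|B'-\id\|<e^{-(n-t)\chi+(3\chi+3)N}$. Hence
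\[
\|B-T_{w'}^{-1}T_w\|\le e^{CL}\|B'-\id\|\le r_j.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:ld} -- Large deviations at speed $n^2$}\label{sec:ld}

Put $t=n^{-\gamma}/2$. By \eqref{eq:mean}, and since $\varphi$ may be replaced by $-\varphi$, it suffices to bound the probability that $\omega\in\Omega_n$ and $\langle\varphi,g_0\rangle\ge t$.

For $\psi:[0,1]\to[-1,1]$, let $\mathcal L_j(\psi)$ be the set of affine maps $A:[0,1]\to[0,1]$ with absolute slope at least $1/(4p)$ and $\langle\psi,g_j\circ A\rangle\ge t/4$. The next lemma uses the argument behind the Johnson bound of coding theory.

\begin{lemma}\label{lem:list}
If time $j$ is rigid, then every $\mathcal L_j(\psi)$ is covered by $e^{CL}$ balls of radius $Cr_j$.
\end{lemma}

\begin{proof}
Put $s=t/4$. Suppose that $A_1,\dots,A_m\in\mathcal L_j(\psi)$ and that the functions $g_j\circ A_a$ have pairwise inner products at most $s^2/2$. Then
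\[
m^2s^2\le\Bigl\|\sum_ag_j\circ A_a\Bigr\|_2^2\le m+m^2s^2/2,
\]
so $m\le2/s^2$. Take a maximal such family. Every $A\in\mathcal L_j(\psi)$ satisfies $\langle g_j\circ A,g_j\circ A_a\rangle>s^2/2$ for some $a$. Then $\Gamma_j(AA_a^{-1})\ge s^2/(8p)>\exp(-n^{1/3})$. By rigidity, $A$ lies within $Cr_j$ of one of the maps $T_{w'}^{-1}T_wA_a$.
\end{proof}

Call a branch of $F_j$ on $[0,1]$ \emph{good} if the average of $\varphi g_0$ over it is at least $t/2$. Say that $x$ \emph{sees} layer $j$ if the branch of $F_{j-1}$ containing $x$ is long and all $p$ branches of $F_j$ inside it are good.

\begin{lemma}\label{lem:see}
If $\langle\varphi,g_0\rangle\ge t$, there are at most $\sqrt n$ points that together see all but at most $N$ layers.
\end{lemma}

\begin{proof}
Here the layers are fixed and $x$ is uniform. The averages of $\varphi g_0$ over the successive branches containing $x$ form a martingale bounded by $1$. Let $E$ be the set of $x$ whose branches at times $0,\dots,n$ are all good. Stopping at the first bad branch gives $t\le t/2+|E|$, so $|E|\ge t/2$.

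Let $\mathcal J$ be any set of at least $N$ layers. We remove three sets of measure $o(t)$ from $E$.

First, remove the $x$ that lie in some branch with image shorter than $n^{-\gamma-2}$. By Lemma~\ref{lem:mix}(a), they have measure $O(n^{-\gamma-1})$.

Second, consider a branch whose image has length at least $n^{-\gamma-2}$. By Lemma~\ref{lem:mix}(a), after $C\log n$ or more further layers, half of it lies in branches with image length at least $c$. By Lemma~\ref{lem:mix}(b), a fixed fraction of each of these lies in a long branch a bounded number of layers later. So there is $r=O(\log n)$ such that, given such a branch at time $j-r$, the branch at time $j-1$ is long with conditional probability at least $c$.

Choose an $r$-separated subset of $\mathcal J\cap[r,n]$ with at least $N/(2r)$ elements. Apply Azuma's inequality along it to the events that the branch at time $j-1$ is long or that the image at time $j-r$ is shorter than $n^{-\gamma-2}$. After removing a set of measure $\exp(-cN/r)$, every remaining $x$ has a long branch at time $j-1$ for at least $cN/r$ layers $j\in\mathcal J$.

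Third, let $R_j(x)$ count the $l\le j$ for which the branch of $x$ at time $l-1$ is long and contains a bad branch of $F_l$. Such a bad branch occupies a fraction at least $1/(4p)$ of its parent. Hence
\[
\bigl(1-\tfrac1{4p}\bigr)^{-R_j}\,1\{\text{the branches of $x$ up to time $j$ are good}\}
\]
is a supermartingale. So the $x\in E$ with $R_n\ge\log^2n$ have measure $o(t)$, and we remove them.

Any remaining $x\in E$ sees at least $cN/r-\log^2n\ge\sqrt n$ layers of $\mathcal J$. Apply this repeatedly, with $\mathcal J$ the set of layers not yet seen.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Suppose that $\omega\in\Omega_n$ and $\langle\varphi,g_0\rangle\ge t$, and take the points from Lemma~\ref{lem:see}. Round each point $x$ to $\hat x\in(4p)^{-n}\mathbb Z$.

Let $j\le n-4N$ be seen by $x$. The branch of $F_{j-1}$ containing $x$ has length in $(\ell/2,\ell]$, where $\ell$ is a power of two with $c(2p)^{-n}\le\ell\le1$. Its $p$ sub-branches lie in $[\hat x-2\ell,\hat x+2\ell]$ and have length at least $\ell/(8p)$. Shrink them minimally to intervals $I_{j,1},\dots,I_{j,p}$ with endpoints in $\hat x+n^{-\gamma-1}\ell\mathbb Z$. The average of $\varphi g_0$ on $I_{j,i}$ is still at least $t/4$, and $F_j(I_{j,i})$ has length at least $1/(4p)$.

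Record the set of seen layers $j\le n-4N$ and the intervals $I_{j,i}$. The rounded points have $\exp(Cn^{3/2})$ possible values. Given them, there are at most $n^C$ possibilities for each layer. So there are at most $\exp(Cn^{3/2})$ records.

Fix a record and a recorded layer $j$. Let $\iota_i$ be the increasing affine map from $[0,1]$ onto $I_{j,i}$, so that $\|\iota_i^{-1}\iota_1\|\le C$. If $\omega$ produces this record, then $A_i:=F_j\circ\iota_i$ belongs to $\mathcal L_j(\varphi\circ\iota_i)$. On all $p$ intervals, $F_{j-1}$ is one and the same affine map. Therefore
\[
T_{j,i}T_{j,1}^{-1}=A_i\,\iota_i^{-1}\iota_1\,A_1^{-1},\qquad i=2,\dots,p .
\]
The lists $\mathcal L_j(\varphi\circ\iota_i)$ depend only on the record and on the layers after $j$. If time $j$ is rigid, Lemma~\ref{lem:list} thus confines these $p-1$ transitions to a set of measure at most $e^{CL}r_j^{2(p-1)}$ that is determined by the later layers. By Lemma~\ref{lem:trans}, given the later layers, the probability that time $j$ is rigid and the transitions lie in this set is at most
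\[
\exp\bigl(-2(p-1)(n-j)\chi+CN\bigr).
\]
Multiply these bounds, revealing the layers from last to first. At most $5N$ layers are not recorded, so the sum of $2(n-j)$ over the recorded layers is $n^2-O(nN)$. A union bound over the records finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:aon} and \ref{thm:cap} -- Learning and storage thresholds}\label{sec:thresholds}

Let $\omega'$ be an independent copy of $\omega$. We use Theorem~\ref{thm:ld} with $\gamma=3$, conditioning on one network and taking its classifier as $\varphi$.

\begin{proof}[Proof of Theorem~\ref{thm:aon}]
(i) Conditioning on $\Omega_n$ changes the law of the sample by $o(1)$ in total variation. The conditioned law has density
\[
Z=\E_\omega\Bigl[\prod_{i\le k}\bigl(1+Y_if_\omega(X_i)\bigr)\Bigm|\Omega_n\Bigr]
\]
with respect to the law with independent fair labels. Under the latter law, $\E Z=1$ and
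\[
\E Z^2=\E\bigl[(1+\langle f_\omega,f_{\omega'}\rangle)^k\bigm|\omega,\omega'\in\Omega_n\bigr]\le(1+n^{-3})^k+\frac{2^k\Delta_n}{\Pp(\Omega_n)}\to1 .
\]
Hence $d_{n,k}\to0$. The same argument with $k+1$ examples gives $e_{n,k}\to1/2$.

(ii) Round $\omega_j$ to a grid in $U_\varepsilon$ of mesh $\eta_j=e^{-(n-j)\chi-2N}$, and round $\vartheta$ to a grid of mesh $n^{-5}$. This produces a deterministic family of at most
\[
M_n=\exp\bigl((p-1)\chi n^2+Cn^{1.9}\bigr)
\]
classifiers.

Work on the event of Lemma~\ref{lem:lyap}, and recall that $P_{0,j}1\le C$. Outside a set of $x$ of measure $O(n^{-4})$, the points $x_j=F_j(x)$ satisfy $|F_{j,l}'(x_j)|\le e^{(l-j)\chi+N}$ for all $j\le l$. Outside such a set they also stay at distance at least $2n^{-5}$ from the nodes of $T_{j+1}$ and, for $j=n$, from $\vartheta$. As long as the orbit under the rounded network visits the same pieces, its error at time $l$ is at most
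\[
C\sum_{j\le l}\eta_j|F_{j,l}'(x_j)|\le Cne^{-N}.
\]
By induction it always visits the same pieces, and it receives the same label. So, with high probability, the sample is fitted by one of the $M_n$ classifiers. For independent fair labels this has probability at most $2^{-k}M_n\to0$. Thus $d_{n,k}\to1$.

Let $W$ be the conditional probability of the observed labels given the inputs. Given the inputs, the labelings by the $M_n$ classifiers that have $W<1/(nM_n)$ carry total probability at most $1/n$. Hence $W\ge1/(nM_n)$ with high probability.

Predict with $f_{\omega^*}$, where $\omega^*$ is drawn from the posterior. Its density with respect to the prior is $1/W$ on the networks that fit the sample. Its unconditional law is the prior, so $\omega^*\in\Omega_n$ with high probability. Put $D(\omega,\omega')=(1-\langle f_\omega,f_{\omega'}\rangle)/2$, the measure of the set where the two classifiers differ. For every fixed $s>0$,
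\begin{align*}
\Pp\bigl(D(\omega,\omega^*)>s\bigr)&\le o(1)+nM_n\,\E\bigl[(1-D(\omega,\omega'))^k;\ \omega'\in\Omega_n,\ D(\omega,\omega')>s\bigr]\\
&\le o(1)+nM_n\bigl(2^{-k}(1+n^{-3})^k+\Delta_ne^{-sk}\bigr).
\end{align*}
This tends to zero, because $\alpha>\alpha_\mu$ and $M_n\Delta_n=e^{O(n^{1.9})}$. Hence $e_{n,k}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Part (ii) follows from Theorem~\ref{thm:count}. For (i), use \eqref{eq:limit} to choose $\varepsilon'\le\varepsilon$ such that the uniform law $\mu$ on $U_{\varepsilon'}$ has $\alpha_\mu>\alpha$. A sample labeled by $f_\omega$ can always be fitted. By Theorem~\ref{thm:aon}(i), a sample with independent fair labels can therefore be fitted with high probability.
\end{proof}

\section{Proof of Theorem \ref{thm:vc} -- From most labelings to all labelings}\label{sec:vc}

We first find a few configurations of inputs that together support every labeling and differ only in their leading digits. We then encode all of them in one set of points. The covering step is in the spirit of Lautemann's argument \cite{Lau}.

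\begin{lemma}\label{lem:cover}
Let $0<\alpha<\alpha_\mu$ and $k=\lfloor\alpha n^2\rfloor$. Let $M$ be the power of two in $[2n^{15},4n^{15})$. For large $n$, there are distinct $v_1,\dots,v_k\in(0,1)$ and $q=O(\sqrt n)$ vectors $u^1,\dots,u^q\in\{0,\dots,M-1\}^k$ with the following property. For every $y\in\{\pm1\}^k$ there are $a\le q$ and $\omega\in U_\varepsilon^n$ such that $f_\omega((u_i^a+v_i)/M)=y_i$ for all $i$.
\end{lemma}

\begin{proof}
Put $\eta=n^{-5}$ and $s=\lceil n^{3/2}\rceil$. Write i.i.d.\ uniform inputs as $X_i=(u_i+v_i)/M$, where $u_i$ is uniform on $\{0,\dots,M-1\}$ and $v_i$ is independent and uniform on $(0,1)$. Let
\[
m_\omega(x)=\frac1M\sum_{b=0}^{M-1}f_\omega\bigl((x+b/M)\bmod1\bigr).
\]
Thus $m_\omega(X_i)$ is the mean of $f_\omega(X_i)$ over $u_i$, and it does not depend on $u_i$. For $\omega\in\Omega_n$, \eqref{eq:shift} and \eqref{eq:mean} give $\|m_\omega\|_2^2=\langle f_\omega,m_\omega\rangle\le2/M$. So $G_\omega=\{x\in[0,1]:|m_\omega(x)|\le\eta\}$ has measure at least $1-\eta$.

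Let $J$ be the indicator that $\omega\in\Omega_n$ and that all $X_i$ lie in $G_\omega$. It does not depend on $u$. Define
\[
Z_y=\E_\omega\Bigl[J\prod_{i\le k}\frac{1+y_if_\omega(X_i)}{1+y_im_\omega(X_i)}\Bigr].
\]
If $Z_y>0$, then some $f_\omega$ realizes $y$ on the $X_i$.

To estimate $Z_y$ uniformly in $y$, define a function $H_\omega:G_\omega\to\R^2$ and unit vectors $e_{\pm1}\in\R^2$ by
\[
H_\omega=\sqrt{1+\eta}\;\frac{f_\omega-m_\omega}{1-m_\omega^2}\Bigl(1,-\frac{m_\omega}{\sqrt\eta}\Bigr),\qquad e_{\pm1}=\frac{(\pm1,\sqrt\eta)}{\sqrt{1+\eta}} .
\]
The $i$th factor in $Z_y$ equals $1+H_\omega(X_i)\cdot e_{y_i}$. Hence
\begin{equation}\label{eq:expand}
Z_y=\sum_{S\subset\{1,\dots,k\}}B_S\cdot\bigotimes_{i\in S}e_{y_i},\qquad B_S:=\E_\omega\Bigl[J\bigotimes_{i\in S}H_\omega(X_i)\Bigr].
\end{equation}
The term indexed by $S$ is bounded by the Euclidean norm $|B_S|$, which does not involve $y$. Given $v$, this term has mean zero in $u_i$ for $i\in S$, and it does not depend on $u_i$ for $i\notin S$. So the terms are orthogonal given $v$.

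On $G=G_\omega\cap G_{\omega'}$ we have $H_\omega\cdot H_{\omega'}=f_\omega f_{\omega'}+O(\eta)$. Theorem~\ref{thm:ld} with $\gamma=5$ therefore gives
\[
\E|B_S|^2=\E\Bigl[|G|^{k-|S|}\Bigl(\int_GH_\omega\cdot H_{\omega'}\Bigr)^{|S|};\ \omega,\omega'\in\Omega_n\Bigr]\le(C\eta)^{|S|}+2\Delta_n .
\]
Put $\Sigma_1=\sum_{1\le|S|\le s}|B_S|$ and $\Sigma_2=\sum_{|S|>s}|B_S|^2$. Since $k\sqrt\eta\to0$ and $2^k\Delta_n\le e^{-cn^2}$,
\begin{align*}
\E\Sigma_1&\le\sum_{l\ge1}(k\sqrt{C\eta})^l+(k+1)^s\sqrt{2\Delta_n}\to0,\\
\E\Sigma_2&\le\sum_{l>s}(Ck\eta)^l+2^{k+1}\Delta_n\le e^{-2s}.
\end{align*}
Also, $B_\emptyset\le1$ depends only on $v$, and $\E B_\emptyset\ge\Pp(\Omega_n)-k\eta\to1$. By Markov's inequality we can fix $v$, with distinct coordinates, such that
\[
B_\emptyset\ge\tfrac34,\qquad\Pp_u(\Sigma_1\le\tfrac14)\ge\tfrac12,\qquad\E_u\Sigma_2\le e^{-s}.
\]

If $\Sigma_1\le1/4$ and $Z_y=0$, the terms of \eqref{eq:expand} with $|S|>s$ have a sum of modulus at least $1/2$. By orthogonality and Chebyshev's inequality,
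\[
\Pp_u\bigl(Z_y=0\bigm|\Sigma_1\le\tfrac14\bigr)\le8e^{-s}\qquad\text{for every }y .
\]
Draw $q=\lceil k/s\rceil$ independent vectors from this conditional law, which is the same for all $y$. The probability that some $y$ fails for all of them is at most $2^k(8e^{-s})^q<1$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $P\subset\R$ be finite, $z\notin P$ and $d\in\R$. On $P$, the map $x\mapsto x+d\,1\{x>z\}$ agrees with a composition of four continuous two-piece maps.
\end{lemma}

\begin{proof}
Choose $z'>z$ such that $[z,z']$ contains no point of $P$. Stretch the half-line to the right of $z$ by a large factor, and undo the stretching to the right of the image of $z'$. These two maps fix the points below $z$ and translate the other points of $P$ by an amount $H$ that is as large as we wish.

Next apply $x\mapsto\min(x,2z-x)$ and then $x\mapsto\max(x,2z-H+d-x)$. For large $H$, the points of $P$ below $z$ remain fixed. The others move as $x+H\mapsto2z-H-x\mapsto x+d$.
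\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
The upper bound follows from Theorem~\ref{thm:count}. For the lower bound, let $0<\alpha<\kappa_p$. By \eqref{eq:limit}, choose $\mu$ with $\alpha_\mu>\alpha$, and apply Lemma~\ref{lem:cover}. Define
\[
x_i=\frac{v_i}M+\sum_{a=1}^qu_i^aM^{a-1},\qquad i=1,\dots,k .
\]
These points are distinct, and their integer parts have at most $q\log_2M$ binary digits.

Fix $a\le q$. For $b=q\log_2M-1,\dots,0$ in turn, apply
\[
x\mapsto x+(o_b-2^b)\,1\{x>2^b\},
\]
where $o_b=2^b/M^a$ if $M^{a-1}\le2^b<M^a$, and $o_b=0$ otherwise. Each step erases one binary digit and, if that digit belongs to $u_i^a$, transfers it to the fractional part. The fractional part stays in $(0,1)$, so no point lands on a threshold. At the end, $x_i$ has been sent to $(u_i^a+v_i)/M$.

By Lemma~\ref{lem:shift}, this takes $4q\log_2M=O(\sqrt n\log n)$ layers. Composing with the networks from Lemma~\ref{lem:cover} realizes every labeling of $x_1,\dots,x_k$. Hence
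\[
\VC\bigl(\mathcal H_{n+\lceil C\sqrt n\log n\rceil}\bigr)\ge\lfloor\alpha n^2\rfloor .
\]
The classes $\mathcal H_n$ increase with $n$, so $\liminf_nn^{-2}\VC(\mathcal H_n)\ge\alpha$. Let $\alpha\uparrow\kappa_p$.
\end{proof}

\end{document}
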